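# Geometric Ergodicity of the Candy Sampler: A Short Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Van Lieshout and Stoica (2001) showed that their Metropolis–Hastings sampler for the Candy model on a compact window is geometrically ergodic. Their hypotheses are that births and deaths are proposed with positive probability from strictly positive proposal laws, and that the largest ratios of death to birth proposals, indexed by the number of segments, form a real sequence tending to zero. We give a short proof under the same hypotheses. Local stability follows from the pigeonhole principle, and convergence from a one-step estimate for the larger of the segment counts of two independent runs. The proof needs no case analysis of connection types, no small sets and no general ergodic theorem.

*Mathematics Subject Classification:* 60G55, 60J05, 60J22.

*Keywords and Phrases:* Candy model, coupling, geometric ergodicity, local stability, Metropolis–Hastings algorithm.

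## 1. SET-UP AND NOTATION

The Candy model of Stoica, Descombes and Zerubia [16] is a random pattern of line segments that tend to join into a network. In [8, Theorem 3], van Lieshout and Stoica proved geometric ergodicity for a family of samplers for this model (see [9] for the journal version). They bound the effect of an extra segment on each type of connection. Following Geyer [2], they then verify a drift condition and a small set condition, and appeal to the general theory of Meyn and Tweedie [11].

The present paper proves the same theorem from first principles. We run two independent copies of the sampler until both are empty, a device used in continuous time by Lotwick and Silverman [10] and Møller [12]. Two observations make the argument short. First, the number of segments with an unconnected endpoint is bounded over all configurations. Second, the larger of the two segment counts moves by at most one at a time, falls with probability bounded away from zero, and rarely rises when it is large.

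Let $K\subset\mathbb R^2$ be compact, with Lebesgue measure $\nu(K)>0$, and let $0<l_{\min}<l_{\max}<\infty$. A segment is an element $(k,l,\theta)$ of
$$S=K\times[l_{\min},l_{\max}]\times[0,\pi),$$
with endpoints $k\pm\frac l2(\cos\theta,\sin\theta)$. Write $\sigma$ for the product of $\nu$ and the uniform probability laws of $l$ and $\theta$, so that $\sigma(S)=\nu(K)$.

Let $S_n$ be the set of unordered configurations of $n$ segments, in which repeated segments count as different members. Thus $S_0=\{\emptyset\}$. We put $n(\mathbf s)=n$ on $S_n$, and give $\Omega=\bigcup_{n\ge0}S_n$ the $\sigma$-algebra $\mathcal F$ generated by the counts in Borel subsets of $S$. The Poisson law $\mu$ is defined by
$$\int_\Omega f\,d\mu=e^{-\nu(K)}\sum_{n=0}^\infty\frac1{n!}\int_{S^n}f(\{s_1,\dots,s_n\})\,d\sigma(s_1)\cdots d\sigma(s_n).\tag{1.1}$$
The Candy model is the probability measure $\Pi$ whose $\mu$-density is
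$$p(\mathbf s)=p(\emptyset)\,\beta^{n(\mathbf s)}\Big\{\prod_{(k,l,\theta)\in\mathbf s}e^{(l-l_{\max})/l_{\max}}\Big\}\,\gamma_1^{n_f(\mathbf s)}\gamma_2^{n_s(\mathbf s)}\gamma_3^{n_r(\mathbf s)}\gamma_4^{n_o(\mathbf s)},\tag{1.2}$$
where $\beta>0$ and $\gamma_1,\dots,\gamma_4\in(0,1)$.

Section 2 defines the four statistics in (1.2) and proves local stability. Section 3 recalls the sampler, proves the theorem and compares the proof with earlier ones. Section 4 illustrates the hypothesis on the proposals with two examples.

## 2. THE CANDY MODEL: STABILITY

### 2.1 Model specification

The following definitions are those of [8]. Fix $r_c\in(0,l_{\min})$ and $\delta_{\min},\tau_{\max}>0$.

**Definition 1.** An endpoint of a member of $\mathbf s$ is *connected* if it lies within distance $r_c$ of an endpoint of another member, and *loose* otherwise. The number of members with two loose endpoints (free segments) is $n_f(\mathbf s)$. The number with exactly one (singly connected segments) is $n_s(\mathbf s)$.

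**Definition 2.** Consider unordered pairs of members $x=(k_x,l_x,\theta_x)$ and $y=(k_y,l_y,\theta_y)$ of $\mathbf s$. Let $Z(x)$ be the union of the two discs of radius $l_x/4$ about the endpoints of $x$.

- $n_r(\mathbf s)$ counts the pairs with $\|k_x-k_y\|\le\frac12\max\{l_x,l_y\}$ and $\big||\theta_x-\theta_y|-\pi/2\big|>\delta_{\min}$.
- $n_o(\mathbf s)$ counts the pairs with $\|k_x-k_y\|>\frac12\max\{l_x,l_y\}$ and $\min\{|\theta_x-\theta_y|,\pi-|\theta_x-\theta_y|\}>\tau_{\max}$ for which $Z(y)$ contains exactly one endpoint of $x$, or $Z(x)$ exactly one endpoint of $y$.

All four statistics are measurable, because on each $S^n$ they are symmetric finite sums of indicators of Borel sets. The only other property of $n_r$ and $n_o$ that we need is that adding a segment cannot decrease them.

### 2.2 Stability

Every factor after $\beta^{n(\mathbf s)}$ in (1.2) lies in $(0,1]$. By (1.1), the density can therefore be normalized, and it is strictly positive. Since $p(\emptyset)e^{-\nu(K)}=\Pi(S_0)\le1$, the same bound gives
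$$\int_\Omega A^{n(\mathbf s)}\,d\Pi(\mathbf s)\le e^{A\beta\nu(K)},\qquad A>0.\tag{2.1}$$

**Lemma 1.** *There is a finite $\lambda$ such that $p(\mathbf s\cup\{\eta\})\le\lambda\,p(\mathbf s)$ for all $\mathbf s\in\Omega$ and $\eta\in S$.*

**Proof:** All possible endpoints lie in a bounded region. Cover it by $L$ cells of diameter less than $r_c$. A cell that contains a loose endpoint of one member of a configuration contains no endpoint of any other member. Hence $n_f+n_s\le L$ on all of $\Omega$, and the factor $\gamma_1^{n_f}\gamma_2^{n_s}$ always lies between $(\gamma_1\gamma_2)^L$ and $1$. Adding a segment multiplies the rest of (1.2) by at most $\beta$. Take $\lambda=\beta(\gamma_1\gamma_2)^{-L}$. $\square$

## 3. METROPOLIS–HASTINGS ALGORITHMS

### 3.1 Review

The sampler of [8, (3.13)–(3.14)] extends that of Geyer and Møller [3]. In state $\mathbf s$, it selects one of five updates, with probabilities $p_b,p_d,p_c,p_\theta,p_k$ that sum to one. All proposal functions are assumed measurable.

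Let $b(\mathbf s,\cdot)$ be a strictly positive probability density with respect to $\sigma$. For $\mathbf s\neq\emptyset$, let $d(\mathbf s,\cdot)$ be a strictly positive probability mass function on the members of $\mathbf s$. Put
$$R(\mathbf s,\eta)=\frac{p_d\,d(\mathbf s\cup\{\eta\},\eta)\,p(\mathbf s\cup\{\eta\})}{p_b\,b(\mathbf s,\eta)\,p(\mathbf s)}.\tag{3.1}$$

- **Birth** ($p_b$). Draw $\eta$ from $b(\mathbf s,\cdot)$, and add it with probability $\min\{1,R(\mathbf s,\eta)\}$.
- **Death** ($p_d$). Draw $\eta$ from $d(\mathbf s,\cdot)$, and remove it with probability $\min\{1,1/R(\mathbf s\setminus\{\eta\},\eta)\}$.
- **Change** ($p_c$). Select a member $\eta$ with probability $q(\mathbf s,\eta)$, and draw $\zeta$ from a $\sigma$-density $c(\mathbf s,\eta,\cdot)$. With $\mathbf x=\mathbf s\setminus\{\eta\}$, replace $\eta$ by $\zeta$ with probability $\min\{1,J_{\mathbf x}(\zeta,\eta)/J_{\mathbf x}(\eta,\zeta)\}$, where
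$$J_{\mathbf x}(\eta,\zeta)=p(\mathbf x\cup\{\eta\})\,q(\mathbf x\cup\{\eta\},\eta)\,c(\mathbf x\cup\{\eta\},\eta,\zeta).$$
- **Change of orientation** ($p_\theta$) **or position** ($p_k$). Proceed as for a change, but redraw only that coordinate, from a density $c_\theta$ or $c_k$ with respect to the corresponding factor of $\sigma$.

The state stays as it is if the proposal is rejected, or if $\mathbf s=\emptyset$ and the update is not a birth. Write $P$ for the transition kernel.

The acceptance probabilities are designed to make $\Pi$ invariant. For completeness, here is the standard verification. By (1.1), for integrable $f$,
$$\int\sum_{\eta\in\mathbf s}f(\mathbf s\setminus\{\eta\},\eta)\,d\mu(\mathbf s)=\iint f(\mathbf x,\eta)\,d\sigma(\eta)\,d\mu(\mathbf x).\tag{3.2}$$
For bounded measurable $g$, split $\int(Pg-g)\,d\Pi$ according to the type of update. Births contribute
$$\iint[g(\mathbf x\cup\{\eta\})-g(\mathbf x)]\,p_b\,b(\mathbf x,\eta)\,p(\mathbf x)\min\{1,R(\mathbf x,\eta)\}\,d\sigma(\eta)\,d\mu(\mathbf x).$$
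By (3.1) and (3.2), deaths contribute the negative of this. Changes contribute
$$p_c\iiint[g(\mathbf x\cup\{\zeta\})-g(\mathbf x\cup\{\eta\})]\min\{J_{\mathbf x}(\eta,\zeta),J_{\mathbf x}(\zeta,\eta)\}\,d\sigma(\zeta)\,d\sigma(\eta)\,d\mu(\mathbf x),$$
which vanishes because the integrand is antisymmetric in $\eta$ and $\zeta$. The last two contributions vanish in the same way, on exchanging the old and new values of the redrawn coordinate. Thus $\Pi P=\Pi$.

### 3.2 Convergence

Write $\|m\|_{TV}=\sup_{F\in\mathcal F}|m(F)|$. As in [8], the sampler is called *geometrically ergodic* if, for some $\rho<1$ and all $\mathbf s$ and $t$, the distance $\|P^t(\mathbf s,\cdot)-\Pi\|_{TV}$ is at most $\rho^t$ times a fixed $\Pi$-integrable function of $\mathbf s$.

**Theorem 1** (van Lieshout and Stoica). *Let $P$ be the kernel of section 3.1, with $p_b,p_d\in(0,1)$, $p_c,p_\theta,p_k\in[0,1)$ and strictly positive $b$ and $d$. Suppose that*
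$$u_n=\sup_{\mathbf s\in S_n,\ \eta\in S}\frac{d(\mathbf s\cup\{\eta\},\eta)}{b(\mathbf s,\eta)},\qquad n\ge0,$$
*is a sequence of real numbers tending to zero. Then the sampler is geometrically ergodic. More precisely, for every $A>1$ there is a $\rho\in(0,1)$ such that*
$$\|P^t(\mathbf s,\cdot)-\Pi\|_{TV}\le\frac{A^{n(\mathbf s)}+e^{A\beta\nu(K)}}{A-1}\,\rho^t\qquad\text{for all }\mathbf s\in\Omega,\ t\in\mathbb N_0.\tag{3.3}$$

These are the hypotheses of [8, Theorem 3], where the numerator of $u_n$ is abbreviated to $d(\mathbf s,\eta)$. Finiteness of each $u_n$ is implicit there, and is used in the construction of the small set. Example 2 below shows that the theorem is false without it.

**Proof:** Put $r_n=\lambda p_du_n/p_b$. These numbers are positive and tend to zero, so $r=\sup_n r_n$ is finite. By lemma 1, $R(\mathbf s,\eta)\le r_n$ for $\mathbf s\in S_n$. With $\delta=p_d\min\{1,1/r\}>0$, it follows that
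$$P(\mathbf s,S_{n+1})\le r_n,\qquad P(\mathbf s,S_{\max\{n-1,0\}})\ge\delta,\qquad\mathbf s\in S_n,\ n\ge0.\tag{3.4}$$

*Two runs.* Let $X$ and $Y$ be independent chains with kernel $P$, where $X_0=\mathbf s$ and $Y_0$ has law $\Pi$. Set
$$M_t=\max\{n(X_t),n(Y_t)\},\qquad T=\inf\{t\ge0:M_t=0\}.$$
Given $T=j\le t$, both $X_t$ and $Y_t$ have law $P^{t-j}(\emptyset,\cdot)$. Since $Y_t$ has law $\Pi$,
$$\|P^t(\mathbf s,\cdot)-\Pi\|_{TV}\le\mathbb P(T>t).\tag{3.5}$$

Condition on the history $\mathcal H_t$ of both chains up to time $t$, and suppose that $M_t=n\ge1$. In the next step, $M$ changes by at most one. It rises only if a chain with $n$ segments gains one, which by (3.4) has probability at most $2r_n$. It falls if each chain either loses a segment or remains empty, which by (3.4) and independence has probability at least $\delta^2$.

*A change of scale.* We assign a length $w_n$ to the step between $n-1$ and $n$, in such a way that the expected gain is at most half the expected loss. Define
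$$w_1=1,\qquad w_{n+1}=w_n\min\Big\{A,\frac{\delta^2}{4r_n}\Big\},\qquad v(n)=w_1+\dots+w_n,$$
with $v(0)=0$. Then $1\le v(n)\le A^n/(A-1)$ for $n\ge1$. Since $r_n\to0$, there is an $N\ge1$ such that $w_{n+1}=Aw_n$ for all $n\ge N$. For such $n$ we have $v(n)/w_n\le v(N)/w_N+A/(A-1)$, so $C=\sup_{n\ge1}v(n)/w_n$ lies in $[1,\infty)$.

On the event $M_t=n\ge1$,
$$\mathbb E[v(M_{t+1})\mid\mathcal H_t]-v(n)\le2r_nw_{n+1}-\delta^2w_n\le-\frac{\delta^2}2\,w_n\le-\frac{\delta^2}{2C}\,v(n).\tag{3.6}$$
Put $\rho=1-\delta^2/(2C)$. Then
$$\mathbb E[v(M_{t+1});\,T>t+1]\le\mathbb E[v(M_{t+1});\,T>t]\le\rho\,\mathbb E[v(M_t);\,T>t],$$
and by induction
$$\mathbb P(T>t)\le\mathbb E[v(M_t);\,T>t]\le\rho^t\,\mathbb E\,v(M_0)\le\rho^t\,\frac{A^{n(\mathbf s)}+\mathbb E\,A^{n(Y_0)}}{A-1}.$$
Now (3.5) and (2.1) give (3.3). By (2.1) again, the factor in front of $\rho^t$ in (3.3) is $\Pi$-integrable. $\square$

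### 3.3 Discussion

*Drift and small sets.* The usual argument for samplers of this kind [2, 7, 8] proves a drift inequality outside a set of configurations with boundedly many points. It then shows that this set is small, checks aperiodicity and invokes the geometric ergodic theorem of [11, Chapter 15]. The convergence itself is proved inside that theorem, by renewal theory.

The general theorem also has a coupling proof [14], and the shortest proof of it that we know is due to Hairer and Mattingly [4]. Either one comes on top of the drift and minorization estimates. Moreover, [4] asks for a minorization on a large level set of the drift function, so it is applied to a power of $P$. Indeed, $P(\emptyset,\cdot)$ and $P(\mathbf s,\cdot)$ are mutually singular as soon as $n(\mathbf s)\ge3$.

In the proof above, the single inequality (3.6) holds for $P$ itself, at every step until the two runs meet at $\emptyset$. There is thus no exceptional set whose visits must be counted, and no minorization or separate argument for aperiodicity.

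*Coupling at the empty configuration.* The stopping time $T$ and the inequality (3.5) are not new. They are used for spatial birth-and-death processes in [10, 12], and for birth-death-move processes in [5, 6]. In [12, 5, 6], the rate comes from coupling the process to a dominating birth-and-death process on the integers, following Preston [13], and then studying the latter.

Here no dominating process is constructed. The maximum $M_t$ need not be Markov, but the two bounds on its conditional step probabilities are all that (3.6) requires. Defining a test function through its increments is a classical technique for birth-and-death chains; see for instance [1].

*Local stability.* The separation of loose endpoints is also behind [8, Lemma 3]. There it is applied near the new segment, and the changes in $n_f$ and $n_s$ are followed case by case. Applying it once to the whole window removes the cases. The price is that our $\lambda$ depends on $K$, whereas the constant in [8] does not. This has no effect on theorem 1, but our $\rho$ is too close to one to be a guide to run lengths.

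*Harris recurrence.* This property, noted in [8] after the theorem, also follows from (3.3). Let $\Pi(F)>0$, and let $h(\mathbf s)$ be the probability of visiting $F$ infinitely often from $\mathbf s$. Then $h=P^th\to\int h\,d\Pi$ pointwise, so $h$ is constant. It is positive because $h(\mathbf s)\ge\lim_tP^t(\mathbf s,F)=\Pi(F)$. By Lévy's zero-one law, $h(X_t)$ converges almost surely to the indicator of infinitely many visits. Hence $h\equiv1$.

## 4. EXAMPLES

**Example 1.** Suppose that deaths are proposed uniformly, and that $b$ is a mixture giving weight at least $\epsilon>0$ to the uniform density $1/\nu(K)$. Then
$$u_n\le\frac{\nu(K)}{\epsilon\,(n+1)},$$
so theorem 1 applies whatever the other components of the mixture and the change proposals may be. This covers the network-extending sampler in [8, section 5], for which $\epsilon=0.2$.

**Example 2.** A single infinite $u_n$ can destroy geometric ergodicity. The obstruction is the familiar one of rejection probabilities close to one [15].

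Take $p_b=p_d=1/2$. For $\eta=(k,l,\theta)$, put $a(\eta)=1-\theta/\pi\in(0,1]$. Let
$$b(\emptyset,\eta)=\frac{2a(\eta)}{\nu(K)},\qquad d(\{\eta,\zeta\},\zeta)=\frac{a(\eta)}{a(\eta)+a(\zeta)},$$
and let all other birth and death proposals be uniform. Then $b$ and $d$ are strictly positive, $u_n$ is finite for $n\ge1$, and $u_n\to0$, but $u_0=\infty$.

By lemma 1 and the bound $p(\{\eta\})\ge\beta\gamma_1e^{-1}p(\emptyset)$, the probability of leaving the state $\{\eta\}$ in one step is at most
$$\frac{2e\,a(\eta)}{\beta\gamma_1\nu(K)}+\lambda\int_S\frac{a(\eta)}{a(\eta)+a(\zeta)}\,d\sigma(\zeta).$$
This depends only on $\theta$, and by dominated convergence it tends to zero as $\theta\uparrow\pi$.

Given $\rho\in(0,1)$, choose $\rho'\in(\rho,1)$. For $\theta$ close enough to $\pi$, the chain stays at $\{\eta\}$ with probability at least $\rho'$ at each step. Since this state has $\Pi$-measure zero,
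$$\|P^t(\{\eta\},\cdot)-\Pi\|_{TV}\ge(\rho')^t\qquad\text{for all }t.$$
These starting states form a set of positive $\Pi$-measure, and from none of them is the distance $O(\rho^t)$. As $\rho$ was arbitrary, the sampler is not geometrically ergodic.

## 5. CONCLUSION

The convergence theorem of [8] follows from a pigeonhole bound and the one-step inequality (3.6). The Candy model enters only through positivity of its density, local stability and the moment bound (2.1). Local stability implies (2.1) with $\lambda$ in place of $\beta$, so the same proof applies to every strictly positive, locally stable density on $\Omega$. The change updates enter only through the facts that they preserve $\Pi$ and the number of segments. Any other updates with these two properties, such as suitable simultaneous changes of several segments, may be added without altering the argument.
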